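# An Inverse Theorem for Convex Envelopes of Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex envelope of a multilinear function on the unit hypercube is the maximum of finitely many affine functions, say $N$ of them. Short formulas for it are known for some highly symmetric functions. This paper proves that, in any fixed degree, symmetry is necessary. Apart from linear terms, the function is symmetric within each of a number of blocks of variables that is polylogarithmic in $N$. For bilinear functions $O(\log^2 2N)$ blocks suffice, and the exponent 2 is best possible. It follows that bilinear functions with envelopes of quasi-polynomial size are exactly the integrally convex functions of polylogarithmically many disjoint sums of variables, plus linear terms. We also give, for each fixed degree, an algorithm that lists the whole envelope in time quasi-polynomial in the size of the input and the output.

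**Key words:** Convex envelope, multilinear function, nonlinear 0–1 optimization, integral convexity, total unimodularity, output-sensitive algorithm.

## Introduction

Linear relaxations of nonlinear 0–1 problems and of bilinear programs rest on convex underestimators of functions

$$f(x)=\sum_{I\subset[n],\ |I|\le d}c_I\prod_{i\in I}x_i \tag{1}$$

on $U^n=[0,1]^n$, where $[n]=\{1,\dots,n\}$ and $d\ge2$. The tightest of them, the convex envelope $\operatorname{conv}f$, is polyhedral [15, 16]. Following Rikun [15], we call its affine pieces *elements*. Their number $N$ is the least number of linear inequalities that, together with the bounds, describe the envelope without auxiliary variables.

Two obstacles to the use of envelopes are named in [15]: finding them is NP-hard [2], and $N$ may be huge. The same paper exhibits a function that escapes both:

$$\varphi(x)=\sum_{i<j}x_ix_j,\qquad \operatorname{conv}\varphi(x)=\max_{0\le k<n}\Big\{k\sum_i x_i-\binom{k+1}{2}\Big\}. \tag{2}$$

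Later work obtained explicit envelopes from submodularity [17] and from permutation symmetry [7, 16, 17, 19]. For several bilinear functions whose graphs have convex hulls with many facets, small extended formulations are given in [5]. All these results assume some structure and derive the envelope. We ask the converse question: which functions have a formula as short as (2), and can it be found when it exists?

Call two variables *interchangeable* if swapping them leaves unchanged the sum of the terms of degree at least two in (1). This is an equivalence relation. Its classes are the *blocks* of $f$, and $r$ denotes their number. At the vertices of $U^n$, the function $f$ is an affine function plus a function of the $r$ block sums. Put $L=\log 2N$, with all logarithms to base 2, and

$$\kappa(2)=2,\qquad \kappa(d)=(2d-3)(d+2)\quad(d\ge3).$$

The symbol $C_d$ denotes constants that depend only on $d$ and may change from line to line. The paper treats three topics.

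1. **An inverse theorem.** Every function (1) satisfies $r\le C_dL^{\kappa(d)}$ (Theorems 2.1 and 2.2). In particular, every bilinear function with no interchangeable variables has $2^{\Omega(\sqrt n)}$ elements, whatever its coefficients. Some such functions have at most $n^{\sqrt n}$.

2. **A description of short envelopes.** In fixed degree, $N$ is quasi-polynomial in $n$ exactly when the envelope, apart from an affine term, depends on polylogarithmically many block sums and extreme coordinates of blocks (Theorem 3.1). For bilinear functions the criterion is integral convexity (Theorem 3.2).

3. **An algorithm.** In fixed degree, all elements can be listed in time quasi-polynomial in the input length and $N$ (Theorem 3.3). Up to a quasi-polynomial loss, the two obstacles above are therefore the same.

The bound on the degree cannot be dropped from the inverse theorem (Remark 2.2). The exponent for $d\ge3$ is not claimed to be optimal, and no lower bounds are claimed for formulations with auxiliary variables.

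## 1. The Number of Restrictions of a Multilinear Function

A *vertex* is a vertex of the cube, and a *restriction* of $f$ is its restriction to a face. An element $h$ is *tight* at a vertex $x$ if $h(x)=f(x)$. By [15], $\operatorname{conv}f(u)$ is the minimum of $\sum\lambda_xf(x)$ over all representations $u=\sum\lambda_xx$ as a convex combination of vertices. This has three standard consequences.

**(P1)** An affine function is an element if and only if it is at most $f$ at all vertices and equals $f$ at a set of vertices that affinely spans the space.

**(P2)** If several elements all equal $\operatorname{conv}f$ at $u$, then $u$ is a convex combination of vertices at which they are all tight.

**(P3)** The envelope of a restriction is the restriction of the envelope, and each of its elements extends to an element of $\operatorname{conv}f$. In particular, every edge of the cube has an element tight at both ends.

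We also use three facts about a nonzero multilinear polynomial $\Delta$ of degree at most $e$; see [12]. It is nonzero on at least a $2^{-e}$ fraction of the vertices. It is nonzero somewhere within Hamming distance $e$ of any vertex. At a uniformly random vertex it satisfies Bonami's inequality $\mathbb E\Delta^4\le9^e(\mathbb E\Delta^2)^2$.

DEFINITION 1.1. For $B\subset[n]$ and $u,u'\in\{0,1\}^B$, write $u\sim u'$ if $f(u,\cdot)-f(u',\cdot)$ is constant. The *width* $M$ of $f$ is the largest number of classes of $\sim$ over all $B$.

Thus $M$ is the width of the edge-valued decision diagram [8] of $f$ in the worst order of the variables. Adding an affine function to $f$ changes none of $N$, $M$ and $r$.

THEOREM 1.1. *If $d=2$, then $M\le N$. In general, $\log M\le C_d(\log 2nN)^{2d-3}$.*

*Proof.* Let $M_e$ be the largest size of a family of restrictions of $f$ to parallel faces whose pairwise differences are nonconstant and of degree at most $e$. Then $M\le M_{d-1}$.

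For $e=1$ the members have the form $p+a$, where $p$ is fixed and the affine functions $a$ have distinct gradients. If $h$ is an element of $\operatorname{conv}p$, the elements $h+a$ extend to distinct elements of $\operatorname{conv}f$. Hence $M_1\le N$. It remains to prove

$$\log M_e\le C_dL^2\log(2nNM_{e-1})\qquad(2\le e\le d-1). \tag{3}$$

*Step 1: a tree.* Let $\mathcal F$ be a family as in the definition of $M_e$, with free variables $y_1,\dots,y_m$. Fix $\xi\in\{0,1\}^m$. Write $p\equiv_tp'$ if $p-p'$ is constant on the face $y_{>t}=\xi_{>t}$. The classes for $t=0,\dots,m$ are the nodes of a tree with root $\mathcal F$, whose leaves are the members of $\mathcal F$. For $p\equiv_{t-1}p'$ put

$$\Delta(y_{<t})=(p-p')(y_{<t},1-\xi_t,\xi_{>t})-(p-p')(y_{<t},\xi_t,\xi_{>t}).$$

This polynomial has degree at most $e-1$ and depends only on the two children containing $p$ and $p'$. It vanishes exactly when those children coincide.

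A node has at most $b=NM_{e-1}$ children. Indeed, the restrictions $p(\cdot,1-\xi_t,\xi_{>t})$ fall into at most $M_{e-1}$ classes modulo constants. Within such a class, different children have different increments along an edge in direction $t$. By (P3) these increments take at most $N$ values.

Expand $\Delta=\sum_S\alpha_S\prod_{i\in S}|y_i-\xi_i|$. Call a pair of distinct children *good* if

$$\sum_S\alpha_S^2\le\theta\alpha_\emptyset^2,\qquad \theta=16\cdot45^d.$$

For a fixed $\Delta\ne0$ and uniformly random $\xi_{<t}$, this inequality has probability at least $\delta=9^{-d}/8$. To see this, put $v=\mathbb E\Delta^2$. Since $\alpha_\emptyset=\Delta(\xi_{<t})$, the inequalities of Bonami and Paley–Zygmund give $\Pr(\alpha_\emptyset^2\ge v/2)\ge2\delta$. In terms of the Fourier coefficients of $\Delta$,

$$\mathbb E\sum_S\alpha_S^2=\sum_S4^{|S|}\sum_{T\supset S}\hat\Delta_T^2\le5^dv.$$

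So $\Pr(\sum\alpha_S^2>8\cdot45^dv)\le\delta$, and the assertion follows.

We now define a rank, in the manner of Littlestone's mistake trees [9]. Leaves have rank 0. The rank of any other node is the largest of the ranks of its children and of the numbers $1+\min(k',k'')$, where $k',k''$ are the ranks in a good pair of its children.

*Step 2: for every $\xi$, the rank $k$ of the root is at most $k_0=32\theta\log^2N$.* Assume $k\ge1$, and complement variables so that $\xi=0$. Unfolding the definition gives, for each binary word $w$ of length less than $k$, a node at some level $t_w-1$ with a good pair of children. The objects assigned to $w0$ and $w1$ lie in the subtrees of these two children. Words $\omega$ of length $k$ are assigned leaves $p_\omega$. Let $\Delta_w$ be the polynomial of the pair at $w$.

For $A\subset\{0,\dots,k-1\}$, let $T_w$ consist of the levels $t_{w'}$ of the proper prefixes $w'$ of $w$ with $|w'|\in A$. Restrict $p_\omega$ to the face through 0 with free variables $T_\omega$. Apply sequential lifting [13]: for $t\in T_\omega$ in increasing order, put

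$$\gamma_t=\min_y\Big\{p_\omega(y+e_t)-p_\omega(0)-\sum_{i\in T_\omega,\ i<t}\gamma_iy_i\Big\}, \tag{4}$$

where $y$ runs over the 0–1 vectors supported in $T_\omega\cap[t-1]$. The function $p_\omega(0)+\sum\gamma_ty_t$ is at most $p_\omega$ on the vertices of the face. It is tight at 0 and, for each $t\in T_\omega$, at a vertex whose last nonzero coordinate is $t$. By (P1) and (P3) it extends to an element $h_\omega$ of $\operatorname{conv}f$.

Let $w$ be a proper prefix of $\omega$ with $|w|\in A$. The coefficient $\gamma_{t_w}$ depends only on $w$ and the next letter. For the two choices of this letter, the expressions minimized in (4) differ by $\Delta_w(y)$. Call $w$ *revealing* if $|w|\in A$ and the coefficients of $\Delta_w$ satisfy

$$\sum_{\emptyset\ne S\subset T_w}|\alpha_S|<|\alpha_\emptyset|. \tag{5}$$

Then $\Delta_w$ has a strict constant sign in (4), so the two minima differ. Hence $h_\omega$ and $w$ determine the next letter.

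Choose $A$ at random, taking each index independently with probability $\rho=(8\theta k)^{-1/2}$. By Cauchy–Schwarz, the left side of (5) has expectation at most

$$\sqrt\theta\,|\alpha_\emptyset|\sqrt{(1+\rho^2)^k-1}\le|\alpha_\emptyset|/2.$$

It is independent of the event $|w|\in A$, so each $w$ is revealing with probability at least $\rho/2$. Fix $A$ for which a uniformly random $\omega$ has on average at least $\rho k/2$ revealing prefixes. The chain rule for entropy gives

$$\log N\ge H(h_\omega)=k-H(\omega\mid h_\omega)\ge\rho k/2,$$

that is, $k\le k_0$.

*Step 3: counting leaves.* Choose $p\in\mathcal F$ uniformly. For each $t$, choose $p'_t$ uniformly in the $\equiv_{t-1}$ class of $p$. In a good pair, at least one child has smaller rank than the parent. The pair $(p,p'_t)$ is exchangeable, and the rank drops at most $k_0$ times on the path to $p$. Therefore, for every $\xi$,

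$$\sum_t\Pr(\text{the children containing $p$ and $p'_t$ form a good pair})\le2k_0.$$

The law of $(p,p'_t)$ and its polynomial $\Delta$ depend on $\xi_{\ge t}$ only. Averaging over $\xi$ and using Step 1, we find a $\xi$ with $\sum_t\Pr(p\not\equiv_tp'_t)\le2k_0/\delta$.

For this $\xi$, mark a largest child of each node. If the children of a node have relative sizes $q_i$, then $1-\sum q_i^2\ge1-\max q_i$. So the path to $p$ enters on average at most $2k_0/\delta$ unmarked children, and at least half of the paths enter at most $4k_0/\delta$. A path is determined by these steps. Hence $|\mathcal F|\le2(1+nb)^{4k_0/\delta}$, which proves (3). □

REMARK 1.1. Fix an order of the variables and take the classes of $\sim$ on $[t]$ as the $t$-th layer of a network. A class is identified by the nonconstant coefficients of $f(u,\cdot)$, and an arc carries the change in the constant term. Paths correspond to vertices $x$ and have length $f(x)-f(0)$. As usual for decision diagrams [1], evaluating $\operatorname{conv}f$ is then a linear program over unit flows. So a rational bilinear function can be minimized on $U^n$, and its envelope evaluated, in time polynomial in the input length and $N$.

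## 2. Symmetry of Functions with Short Convex Envelopes

THEOREM 2.1. *Every multilinear function of degree at most $d$ satisfies $r\le C_dL^{(2d-3)(d+2)}$.*

The proof first finds a large face on which the gradients of the elements lie in an affine subspace of small dimension. There, the integrality expressed by (P2) produces many pairs of variables that can be swapped within a single element. Finally, one of these pairs is shown to be interchangeable on the whole cube.

The *density* of a set of vertices is the fraction of all vertices that it contains. The set *shatters* $B$ if its projection onto $\{0,1\}^B$ is surjective. A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector of the subspace supported within the support of an elementary vector is a multiple of it. We use two known results.

**(S)** A set $Z$ of vertices shatters at least $|Z|$ sets (Pajor [14]).

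**(H)** Let a subspace $\mathcal N\subset\mathbb R^B$ have codimension at most $K$, and let all its elementary vectors be multiples of $0,\pm1$ vectors. Then $\mathcal N$ is the kernel of a totally unimodular matrix with at most $K$ rows (Tutte [18]). This matrix has at most $K^2+K+1$ distinct columns (Heller [6]). Thus $B$ splits into at most $K^2+K+1$ classes, with $e_i-e_j\in\mathcal N$ for $i,j$ in the same class.

The following observation is used repeatedly.

**(E)** Let $u\sim u'$ on $B$, and let both occur as the $B$-part of tight vertices of an element with gradient $g$. Then $\langle g_B,u'-u\rangle=f(u',\cdot)-f(u,\cdot)$.

Indeed, replacing $u$ by $u'$ in a tight vertex gives one inequality, and the reverse replacement gives the other.

DEFINITION 2.1. A set $B$ *absorbs* an index $i\notin B$ if $(u,0)\sim(u',1)$ on $B\cup\{i\}$ for some $u,u'\in\{0,1\}^B$, the last coordinate being $x_i$.

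LEMMA 2.1. *Let $K,\tau,s$ be positive integers with $K\ge\log M$, and let $R\subset[n]$ satisfy $|R|\ge32\tau K+2s$. Then $R$ contains disjoint sets $S,G_1,\dots,G_\tau$, with $|S|=s$, that have the following property. Put $G=\bigcup G_t$. Every subset of $\{0,1\}^G$ of density greater than $se^{-\tau/8}$ shatters a set $B$ such that each $i\in S$ is absorbed by at least $\tau/2$ of the sets $B\cap G_t$.*

*Proof.* In any set $B$, at most $K$ members $i$ fail to be absorbed by $B\setminus\{i\}$. The reason is that these coordinates are constant on each class of $\sim$.

Place each index of $R$ independently in a set $S_0$ with probability $1/2$, and in each $G_t$ with probability $1/(2\tau)$. Let $B$ be a uniformly random subset of $G$. Then $B_t=B\cap G_t$ contains each index of $R$ independently with probability $1/(4\tau)$. The event that $B_t\setminus\{i\}$ fails to absorb $i$ is independent of the event $i\in B_t$. Hence the probabilities of failure, summed over $i\in R$, total at most $4\tau K$.

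Let $\beta_i$ be the conditional probability of failure given the partition, averaged over $t$. The expected number of $i$ with $\beta_i>1/4$ is at most $16\tau K$. So for some partition at least $|R|/2-16\tau K\ge s$ indices of $S_0$ have $\beta_i\le1/4$. Let $S$ consist of $s$ of them.

With the partition fixed, the sets $B_t$ are independent. By Hoeffding's inequality, the fraction of sets $B$ that violate the conclusion is at most $se^{-\tau/8}$. Now apply (S). □

In Lemmas 2.2, 2.3 and 2.5, $K$ is an integer with $K\ge\log M$ and $K\ge\log2nN$.

LEMMA 2.2. *If $|R|\ge256K^2(K+4)+2s$, there is a restriction $p$ of $f$ with $s$ free variables, all in $R$, such that the gradients of the elements of $\operatorname{conv}p$ lie in an affine subspace of dimension at most $K$.*

*Proof.* Apply Lemma 2.1 with $\tau=8K(K+4)$. Since $s\le2^K$, we have $se^{-\tau/8}<2^{-K(K+3)}$. Let $Y$ be a largest class of $\sim$ on $[n]\setminus S$. The restrictions $f(\cdot,z)$, $z\in Y$, agree up to constants. Let $p$ be one of them.

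Take any $K+2$ elements of $\operatorname{conv}p$, with gradients $\gamma_a$ and sets of tight vertices $T_a$, where $a=0,\dots,K+1$. For each $z\in Y$ and each $a$, some element of $\operatorname{conv}f$ is tight on $T_a\times\{z\}$ and has gradient $\gamma_a$ on $S$. The same elements $h_a$, with gradients $g_a$, serve for a set of $z$ of density at least $2^{-K}N^{-K-2}\ge2^{-K(K+3)}$. Project this set onto $G$, and let $B$ be the shattered set given by Lemma 2.1.

For $i\in S$, each $T_a$ contains both values of $x_i$. So every 0–1 vector on $B\cup\{i\}$ occurs in a tight vertex of every $h_a$. By (E), each $g$ in the span of the $g_a-g_0$ is orthogonal to $u'-u$ whenever $u\sim u'$ on a subset of $B\cup\{i\}$.

Some class on $B$ has at least $2^{|B|-K}$ members, and hence affine dimension at least $|B|-K$. The vectors $g_B$ therefore fill a space of dimension at most $K$. If $g_B=0$, absorption gives $g_i=0$ for all $i\in S$. Thus the $\gamma_a-\gamma_0$ span a space of dimension at most $K$. Since the $K+2$ elements were arbitrary, the lemma follows. □

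DEFINITION 2.2. Take $m$ disjoint pairs $(i_t,j_t)$ and a vertex $x^0$ with $x^0_{i_t}=0$ and $x^0_{j_t}=1$ for all $t$. Put $a_t=e_{i_t}-e_{j_t}$. The vertices $x^0+\sum\eta_ta_t$, $\eta\in\{0,1\}^m$, form a *swap cube* with $m$ pairs.

LEMMA 2.3. *If $p$ is as in Lemma 2.2 and $s\ge C_dmK^2$, then $p$ agrees with an affine function on some swap cube with $m$ pairs.*

*Proof.* For a nonempty set $J$ of elements of $\operatorname{conv}p$, let $V_J$ be the set of vertices at which they are all tight. Let $W_J$ be the span of the differences of their gradients. Then $\dim W_J\le K$, and differences of points of $V_J$ lie in $W_J^\perp$.

Put $\lambda=2N(n+1)^{2d}\le2^{(2d+1)K}$. Choose $J$ to maximize $|V_J|\lambda^{\dim W_J}$, and to be maximal by inclusion among the maximizers. Comparison with a single element gives $|V_J|\ge2^s/(N\lambda^K)$.

An element $h\notin J$ is tight on at most $|V_J|/\lambda$ points of $V_J$. If adding $h$ raises the dimension, this follows from the choice of $J$. Otherwise $h$ is tight on all of $V_J$ or on none of it, and the first case contradicts maximality.

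Call a point of $V_J$ *regular* if no element outside $J$ is tight at it. At most $N|V_J|/\lambda$ points of $V_J$ are irregular. Let $Z$ consist of the points of $V_J$ at Hamming distance more than $2d$ from all irregular points. Then

$$|Z|\ge|V_J|/2\ge2^{s-C_dK^2}.$$

At most an $e^{-s/8}$ fraction of the subsets of an $s$-set have size below $s/4$. By (S), $Z$ shatters a set $B$ with $|B|\ge s/4$.

Suppose $y$ is regular and an elementary vector $w$ of $W_J^\perp$ points into the cube at $y$. We claim:

$$w\text{ is a positive multiple of }y'-y\text{ for some }y'\in V_J. \tag{6}$$

For small $\varepsilon>0$, all members of $J$ equal $\operatorname{conv}p$ at $y+\varepsilon w$. By (P2), this point is a convex combination of points of $V_J$, which must agree with $y$ outside the support of $w$. One of them, $y'$, differs from $y$. The vector $y'-y$ lies in $W_J^\perp$ and points into the cube, so (6) follows.

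Since $Z$ shatters $B$, (6) applies to every elementary vector of $W_J^\perp\cap\mathbb R^B$. By (H), and because $s\ge C_dmK^2$, there are $m$ disjoint pairs in $B$ with $a_t\in W_J^\perp$. Choose $x^0\in Z$ with the pattern required in Definition 2.2.

For each $t$, either $a_t$ is elementary or both $e_{i_t}$ and $-e_{j_t}$ are. Applying (6) at most $2d$ times shows that $x^0+\sum\eta_ta_t\in V_J$ whenever $\sum\eta_t\le d$. All intermediate points are regular by the definition of $Z$. For $h\in J$, the function $p-h$ on the swap cube has degree at most $d$ in $\eta$ and vanishes when $\sum\eta_t\le d$. It therefore vanishes identically. □

LEMMA 2.4. *Let a vector-valued multilinear map $\Gamma$ of degree at most $e$ take at most $2^K$ values at the vertices, where $K\ge1$. Then these values span a space of dimension at most $C_eK^e$.*

*Proof.* We use induction on $e$, the case $e=0$ being clear. The partial derivative $\partial_i\Gamma$ takes at most $2^{2K}$ values. They span a space $V_i$ of dimension at most $C_{e-1}(2K)^{e-1}$. All values of $\Gamma$ lie in $\mathbb R\Gamma(0)+\sum V_i$. Choose $i_1,\dots,i_k$ whose spaces generate $\sum V_i$, with no $V_{i_a}$ contained in the sum of the earlier ones. It suffices to show that $k\le2^{e-1}K$.

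Reveal the coordinates of a uniformly random vertex $z$, ending with $z_{i_k},\dots,z_{i_1}$ in this order. Take a linear functional $\mu$ that vanishes on $V_{i_1},\dots,V_{i_{a-1}}$ but not on $V_{i_a}$. Then $\mu\circ\Gamma$ depends only on $z_{i_a}$ and the coordinates revealed before it. Its derivative in $z_{i_a}$ is nonzero with probability at least $2^{1-e}$. In that event $\Gamma(z)$ and the revealed coordinates determine $z_{i_a}$. The chain rule gives $K\ge H(\Gamma(z))\ge k2^{1-e}$. □

LEMMA 2.5. *If $f$ agrees with an affine function on a swap cube with $m\ge C_dK^d$ pairs, then the two variables of some pair are interchangeable.*

*Proof.* Subtract the affine function, so that $f=0$ on the swap cube.

First consider any swap cube $Q$ on which $f$ is constant. Flip one coordinate outside its pairs, obtaining a parallel swap cube $Q'$. Let $F(\eta)$ be the values of $f$ on $Q'$. We claim that $F$ depends on at most $2^d\log N$ of its arguments.

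For each $\eta$, choose an element $h_\eta$ tight at both ends of the corresponding edge between $Q$ and $Q'$. Then $\eta$ maximizes $h_\eta$ on $Q$. Let $\nu(h)$ be the number of directions $a_t$ along which $h$ is nonconstant. An affine function $h$ is maximal on a $2^{-\nu(h)}$ fraction of $Q$. Hence $\mathbb E\,2^{\nu(h_\eta)}\le N$, and so $\mathbb E\,\nu(h_\eta)\le\log N$.

If flipping $\eta_t$ decreases $F$, then it also decreases $h_\eta$, which is tight at $\eta$ on $Q'$. If $F$ depends on $\eta_t$, such a decrease has probability at least $2^{-d}$. Summing over $t$ proves the claim. (This last step is the argument of Nisan and Szegedy [11].)

Now put

$$\Gamma_t(x)=f(x)\big|_{x_{i_t}=1,\,x_{j_t}=0}-f(x)\big|_{x_{i_t}=0,\,x_{j_t}=1}.$$

This polynomial has degree at most $d-1$ and vanishes at $x^0$. It is constant exactly when the pair is interchangeable. Suppose no pair is interchangeable. Then each $t$ has a set $D_t$ of at most $d-1$ coordinates outside its pair with $\Gamma_t(x^0\oplus D_t)\ne0$, where $\oplus$ denotes flipping.

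There is a set $T$ of at least $2^{-d}m$ pairs such that no $D_t$ with $t\in T$ meets a pair of $T$. To obtain it, select each pair with probability $1/2$ and keep the selected $t$ for which $D_t$ meets no selected pair.

Fix the coordinates of the pairs in $T$ as in $x^0$. Regard $\Gamma=(\Gamma_t)_{t\in T}$ as a function of the remaining coordinates. Equivalent assignments give equal values, so $\Gamma$ takes at most $2^K$ values. By Lemma 2.4 they span a space of dimension at most $C_dK^{d-1}$.

For $t\in T$, flip the coordinates of $D_t$ one at a time. After each flip, use the claim and discard the pairs on which $f$ has become dependent. This shows that $\Gamma(x^0\oplus D_t)$ has at most $(d-1)2^dK$ nonzero entries. One of them is the $t$-th. The supports of these vectors cover $T$, and so do the supports of a basis chosen among them. Hence $|T|\le C_dK^d$, a contradiction once the constant in the hypothesis is large enough. □

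*Proof of Theorem 2.1.* Write $\kappa=(2d-3)(d+2)$. By Theorem 1.1 we may take $K\le C_d(\log2nN)^{2d-3}$. Let $R$ contain one variable from each block. Choose $m$ of order $K^d$ as in Lemma 2.5, and $s$ of order $K^{d+2}$ as in Lemma 2.3. If $r\ge256K^2(K+4)+2s$, then Lemmas 2.2, 2.3 and 2.5 give two interchangeable variables in $R$, which is impossible. Therefore

$$r\le C_d(\log2nN)^{\kappa}. \tag{7}$$

To remove $n$, choose for each two members of $R$ a monomial that witnesses that they are not interchangeable. Set to zero all variables outside $R$ and these monomials. The resulting restriction has at most $dr^2$ variables, at least $r$ blocks and at most $N$ elements. Applying (7) to it gives $r\le C_d(\log2dr^2N)^\kappa$, and hence $r\le C_dL^\kappa$. □

For bilinear functions a more direct argument gives the best exponent.

THEOREM 2.2. *Every bilinear function ($d=2$) satisfies $r\le778\lceil L\rceil^2$.*

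*Proof.* Put $K=\lceil L\rceil$, so that $M\le N\le2^{K-1}$. Let $A=(a_{ij})$ be the symmetric matrix of quadratic coefficients. We may assume $A\neq0$.

Choose a largest nonsingular submatrix $A_{I_1I_2}$ with $I_1,I_2$ disjoint. The vectors of $\{0,1\}^{I_2}$ are pairwise inequivalent, so $I=I_1\cup I_2$ has at most $2K$ members. For $j\notin I$ put $v_j=(a_{ij})_{i\in I}$, and write $Wx=\sum_{j\notin I}x_jv_j$.

For distinct $j,k\notin I$, maximality gives $a_{jk}=A_{jI_2}A_{I_1I_2}^{-1}A_{I_1k}$. After symmetrization, $a_{jk}=q(v_j,v_k)$ for a symmetric bilinear form $q$. Subtracting an affine function, we may assume that at the vertices

$$f(x)=f_I(x_I)+\langle x_I,Wx\rangle+\tfrac12q(Wx,Wx) \tag{8}$$

for some function $f_I$. Thus variables with equal columns $v_j$ are interchangeable. On a set disjoint from $I$, we have $u\sim u'$ exactly when $Wu=Wu'$, and then $f(u,\cdot)=f(u',\cdot)$.

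Suppose $r>778K^2$. Then there is a set $R$ outside $I$, with pairwise distinct columns, to which Lemma 2.1 applies with $\tau=24K$ and $s=K^2+K+2$. Note that $se^{-\tau/8}<1/N$.

Let $\mathcal N\subset\mathbb R^S$ be spanned by the $0,\pm1$ vectors of $\ker W$ that are supported on at most $K+1$ indices of $S$. Any $K+1$ indices of $S$ support a nonzero such vector. So $\mathcal N$ has codimension at most $K$, and its elementary vectors have at most $K+1$ nonzero entries. Let $p$ be the restriction with free variables $I\cup S$ and all other variables zero.

*First we show that $\operatorname{conv}p$ is constant along $\mathcal N$.* Take an element of $\operatorname{conv}p$, with tight set $T$. By (8), any parallel restriction $f(\cdot,z)$ differs from $p$ by an affine function that is constant along $\mathcal N$. So for every $z$, some element of $\operatorname{conv}f$ is tight on $T\times\{z\}$ and has the same slopes along $\mathcal N$ as the given element. One element, with gradient $g$, serves for a set of $z$ of density at least $1/N$. Let $B$ be the shattered set given by Lemma 2.1.

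Let $a$ be one of the generators of $\mathcal N$. Since $\tau/2\ge K+1$, the indices $i$ in its support are absorbed by distinct sets $B\cap G_t$. This gives $0,\pm1$ vectors $b_i$, with disjoint supports in $B$, such that $W(e_i-b_i)=0$. By (E), $\langle g,e_i-b_i\rangle=0$. The sum $\sum a_ib_i$ is a $0,\pm1$ vector of $\ker W$ supported in $B$. By (E) it too is orthogonal to $g$. Hence $\langle g,a\rangle=0$, as required.

*Next we show that (H) applies to $\mathcal N$.* Let $w$ be elementary in $\mathcal N$. Choose $y\in\{0,1\}^S$ at which $w$ points into the cube, and put $u=y+\varepsilon w$ for a small $\varepsilon>0$. Let $p_0$ and $p_i$, $i\in I$, be the restrictions of $p$ to $x_I=0$ and $x_I=e_i$. They differ by $(Wx)_i$ plus a constant.

Let $b$ be the difference of two distinct vertices with positive weight in an optimal representation of $u$ for $p_0$. Then $b$ is a $0,\pm1$ vector supported within the support of $w$, and $\operatorname{conv}p_0$ is affine along $b$ near $u$. For small $t$ of either sign, convexity gives

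$$\begin{aligned}2\operatorname{conv}p(e_i/2,u)&\le\operatorname{conv}p_0(u+tb)+\operatorname{conv}p_i(u-tb)\\&=\operatorname{conv}p_0(u)+\operatorname{conv}p_i(u)-t(Wb)_i.\end{aligned}$$

By constancy along $w$, both the left side and $\operatorname{conv}p_0(u)+\operatorname{conv}p_i(u)$ equal $p_0(y)+p_i(y)$. Hence $Wb=0$. So $b\in\mathcal N$, and $b$ is a multiple of $w$.

Since $s>K^2+K+1$, (H) gives $e_j-e_k\in\ker W$ for two distinct $j,k\in S$. This contradicts the choice of $R$. □

REMARK 2.1. The exponent 2 cannot be lowered. Arrange $n=k^2$ variables in a square array, $k\ge3$. Let $f$ be the sum of the products of all pairs lying in a common row or column. No two variables are interchangeable.

Apply (2) to each of the $2k$ lines and add. The sum is convex and agrees with $f$ at the vertices. It is affine on each region where every line sum lies between two consecutive integers. These regions have integral vertices by total unimodularity, so the sum is $\operatorname{conv}f$. Thus $r=n$ and $N\le k^{2k}=n^{\sqrt n}$.

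REMARK 2.2. A bound on the degree is necessary. The function $f=\sum_{t=2}^nx_1\cdots x_t$ has $n-1$ blocks, and

$$\operatorname{conv}f(x)=\sum_{t=2}^n\max\Big\{0,\ 1-\sum_{i\le t}(1-x_i)\Big\}.$$

The right side is a convex underestimator. To attain it, lay arcs of lengths $1-x_i$ end to end around a circle of length 1. Choose a uniformly random point of the circle, and set the $i$-th coordinate to zero when the point lies on the $i$-th arc. The expressions under the maxima are nonincreasing in $t$, so $N\le n$.

REMARK 2.3. Both theorems apply to any box after rescaling it to $U^n$. This shows that a short formula need not survive branching. For $n\ge3$, the function $\varphi$ in (2) has $n$ elements on the cube. On every box with pairwise different side lengths it has no interchangeable variables after rescaling, and hence $2^{\Omega(\sqrt n)}$ elements.

## 3. The Form of Short Convex Envelopes and Their Computation

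Having few blocks is not sufficient for a short envelope, since $-\varphi$ has one block and $n!$ elements. We now identify the remaining condition. The affine part of $f$ is simply added to every element, so we assume it is zero. Permutations within blocks then permute the elements, as in the fully symmetric case [7, 19].

Let $\pi$ be a partition of $[n]$ into $q$ parts, and let $\sigma(x)$ be the vector of sums over the parts. Suppose that $f=\phi\circ\sigma$ at the vertices, where $\phi$ is defined on the integer points of the box $\sigma(U^n)$. This holds whenever $\pi$ refines the blocks.

Let $\check\phi$ be the convex envelope of $\phi$. Let $\tilde\phi(z)$ be the value at $z$ of the envelope formed from the integer points at $\ell_\infty$-distance less than 1 from $z$. Then

$$\check\phi(\sigma(x))\le\operatorname{conv}f(x)\le\tilde\phi(\sigma(x)). \tag{9}$$

The left inequality is immediate. By averaging over permutations, it is an equality on the set $U_\pi$ of points that are constant on each part.

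For the right inequality, write each part of $x$ as an average of 0–1 vectors whose sums are the floor or the ceiling of its own sum. Couple these sums optimally, and sample the parts independently given their sums. Equality holds when each part has at most one fractional coordinate.

Call the affine pieces of $\check\phi$, composed with $\sigma$, the *$\pi$-candidates*. Their domains of linearity are lattice polytopes of volume at least $1/q!$, so there are at most $q!\,n^q\le n^{2q}$ of them. By (P1), an element whose coefficients are constant on each part is a $\pi$-candidate.

DEFINITION 3.1. In each block, select a most frequent coefficient of an element $h$. The *defect* of $h$ is the total number of its coefficients that differ from the selected one in their block.

THEOREM 3.1. *Let $f$ have no affine part and $r$ blocks, and let $\ell\ge1$ be an integer.*

*α) If $\ell\ge\log N$, then $\operatorname{conv}f(x)$ is determined by the sum, the $\ell$ largest coordinates and the $\ell$ smallest coordinates of $x$ in each block.*

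*β) Conversely, if $\operatorname{conv}f$ is determined by these data, then $N\le(n+1)^{8\ell r}$.*

*Proof.* α) An element of defect $j$ has at least $2^j$ images under permutations within blocks. To see this, start in each block with the copies of the most frequent coefficient and insert the others one at a time. Each insertion at least doubles the number of arrangements. So all defects are at most $\ell$.

Now maximize over the images of an element of defect at most $\ell$. In each block, the selected coefficient multiplies the block sum. Positive deviations from it are matched with the largest coordinates, and negative deviations with the smallest. The maximum therefore depends only on the stated data.

β) Each element coincides with the envelope near an interior point with distinct coordinates. There it must have equal coefficients on all but $2\ell$ coordinates of each block. So its defect is at most $j=2\ell r$. Splitting off its deviating coordinates as singletons gives one of at most $(n+1)^j$ partitions, each with at most $r+j$ parts. The element is a candidate for that partition. Hence $N\le(n+1)^{3j+2r}\le(n+1)^{8\ell r}$. □

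COROLLARY 3.1. *For a family of multilinear functions of fixed degree without affine parts, $\log N$ is bounded by a polynomial in $\log n$ if and only if the envelopes have the form in Theorem 3.1 with $r$ and $\ell$ so bounded.*

This follows from Theorems 2.1 and 3.1.

Favati and Tardella [4] call $\phi$ *integrally convex* if $\tilde\phi$ is convex, that is, if $\tilde\phi=\check\phi$. The two equality cases of (9) show that this holds exactly when $\operatorname{conv}f$ is a function of $\sigma(x)$. They also prove ([4, Proposition 3.3]; see [10, Theorem 2.4]) that on an integer box it is equivalent to

$$\tilde\phi\Big(\frac{z+z'}2\Big)\le\frac{\phi(z)+\phi(z')}2\qquad\text{for integer }z,z'\text{ with }\|z-z'\|_\infty=2. \tag{10}$$

THEOREM 3.2. *Let $f$ have no affine part, and put $\ell=\lceil L\rceil$. After at most $2\ell r$ variables are fixed, $f$ agrees at the vertices with an integrally convex function of the sums over a partition into $q\le(2\ell+1)r$ parts. If $f$ is bilinear, no variables need be fixed, and $q=O(L^3)$.*

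*Conversely, if $f=\phi\circ\sigma$ at the vertices, for a partition into $q$ parts and an integrally convex $\phi$, then $\operatorname{conv}f=\tilde\phi\circ\sigma$ and $N\le n^{2q}$.*

*Proof.* Split every block of size at most $2\ell+1$ into singletons. In each other block, fix $\ell$ variables at 1 and $\ell$ at 0. By Theorem 3.1, the envelope on this face depends only on the sums over the parts. This gives the first assertion.

If $f$ is bilinear, use the same partition without fixing variables. Then $\phi$ is a quadratic polynomial. We have just shown it to be integrally convex on a sub-box, whose sides have length at least 2 in all non-singleton coordinates. Any pair $z,z'$ in (10) can be moved into this sub-box by an integer translation. Translation changes $\phi$ by an affine function, which does not affect (10). So $\phi$ is integrally convex on the whole box. The bound on $q$ follows from Theorem 2.2.

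The converse follows from (9) and the count of candidates. □

REMARK 3.1. Thus a family of bilinear functions has envelopes of quasi-polynomial size exactly when, up to affine terms, its members are integrally convex functions of polylogarithmically many disjoint sums at the vertices. Formula (2) is the case of one sum. A connection between discrete convexity and unimodular systems, in a different setting, is due to Danilov and Koshevoy [3].

THEOREM 3.3. *For each fixed $d$ there is a deterministic algorithm that, given a rational function (1), lists all elements of $\operatorname{conv}f$. It does not need to know $N$. Its running time is*

$$(n+1)^{C_dL^{2\kappa(d)+2}}$$

*times a polynomial in the input length.*

*Proof.* Find the blocks by comparing coefficients. For a refinement $\pi$ with $q$ parts, the function $\phi$ has at most $(n+1)^q$ arguments. Trying all sets of $q+1$ of them lists the $\pi$-candidates in $(n+1)^{O(q^2)}$ steps, each of polynomial bit cost.

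A candidate is an element if and only if, for every part of size at least 2, it is tight at an integer point whose sum on that part is neither 0 nor the size of the part. If this condition holds, differences of tight vertices span all $e_i-e_j$ within parts. Their images under $\sigma$ span $\mathbb R^q$, so (P1) applies. If it fails, two coordinates are equal at all tight vertices.

For $\ell=1,2,\dots$ perform two steps.

1. Compute the set $H_\ell$ of all elements of defect at most $\ell$, using the partitions obtained by splitting off at most $\ell$ singletons.

2. Consider every partition $\pi$ that cuts each block, in its natural order, into at most $2\ell+1$ intervals. Stop if, for all these $\pi$, each $\pi$-candidate agrees on $U_\pi$ with a member of $H_\ell$.

If $H_\ell$ contains all elements, the test succeeds by the equality case of (9). By the proof of Theorem 3.1, this happens for some $\ell\le\lceil L\rceil$.

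Conversely, suppose the test succeeds. Then $\psi=\max_{h\in H_\ell}h$ equals $\operatorname{conv}f$ on each tested set $U_\pi$. Take any $x$; by symmetry we may assume it is sorted within blocks. In each block keep the $\ell$ largest and $\ell$ smallest coordinates. Replace the others, preserving their sum, by values between the $\ell$-th smallest and the $\ell$-th largest, at most one of which lies strictly between these two.

After sorting, the new point $x'$ lies in a tested set $U_\pi$. The point $x$ is a convex combination of images of $x'$ under permutations within blocks. Moreover $\psi(x')=\psi(x)$, by the proof of Theorem 3.1 α). Hence

$$\operatorname{conv}f(x)\le\operatorname{conv}f(x')=\psi(x')=\psi(x)\le\operatorname{conv}f(x),$$

and $H_\ell$ is the complete list.

Round $\ell$ takes $(n+1)^{O(r^2\ell^2)}$ steps. Theorems 2.1 and 2.2 now give the stated bound. □
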